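# A Short Proof of the Convergence Theorem for Inner-Iteration GMRES Methods for Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morikuni and Hayami proved that GMRES preconditioned by Cimmino inner iterations solves full-rank least squares problems without breakdown, provided that a certain matrix $C$ is nonsingular. A short, self-contained proof of this theorem and of its later extensions is given. It uses only the fact that the inner iteration cannot return to its starting point unless that point is a solution. The matrix may have any rank, but no zero rows or columns. The proof covers Cimmino iterations with nonsingular $C$, and SOR and SSOR iterations with any real $\omega\neq 0,2$, even when they diverge. In exact arithmetic, with a fixed number of inner iterations and no restarts, left-preconditioned GMRES solves every such problem and right-preconditioned GMRES solves every consistent one.

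**Key words.** least squares problems, GMRES method, inner iteration, breakdown, Cimmino's method, Kaczmarz's method

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have arbitrary rank, and let $b\in\mathbf R^m$. The solutions of the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|_2 \tag{1.1}$$

are the vectors $x$ with $A^T(b-Ax)=0$. Given a preconditioner $B\in\mathbf R^{n\times m}$, the AB-GMRES and BA-GMRES methods of Hayami, Yin, and Ito [4] seek a solution by running GMRES [11] with the square matrices $AB$ and $BA$, respectively.

Morikuni and Hayami [9] defined $B$ by a few steps of a stationary method for the normal equations. Their convergence theorem [9, Theorems 3.4 and 3.8] concerns the Cimmino-NE and Cimmino-NR methods, for which $B=A^TC$ and $B=CA^T$, respectively, with $C$ as in (3.6) below. It assumes that $C$ is nonsingular. It asserts that (1.1) is solved without breakdown, for every $b$ and every initial vector, by AB-GMRES with Cimmino-NE if $\operatorname{rank}A=m$, and by BA-GMRES with Cimmino-NR if $\operatorname{rank}A=n$. The proof invokes the range criteria of [4]. For successive over-relaxation (SOR) inner iterations, the report gives only a generic argument [9, section 3.2].

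Rank-deficient problems were treated in [10], under the assumption that the inner iteration matrix is semiconvergent, that is, that its powers converge. This covers SOR with $0<\omega<2$ by a theorem of Dax [2]. The shortest proof along these lines known to us is Morikuni's [8, section 2]. It uses the spectral characterization of semiconvergence, the Jordan form, and the theory of GMRES for singular systems [1]. For CG- and MINRES-type outer iterations with symmetric splittings, definiteness of the preconditioner can replace semiconvergence [7].

Here we avoid the question of whether the inner iteration converges. The outer iteration needs only that the inner iteration has no nontrivial cycle of the given length, and this follows by summing over the cycle. The resulting proof uses no external theorem beyond elementary linear algebra. It gives the theorem of [9] in full, allows any rank, and covers SOR and symmetric SOR (SSOR) for all $\omega\ne0,2$. As in [10], AB-GMRES requires a consistent problem, which is automatic when $\operatorname{rank}A=m$.

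The ingredients have precedents. Lemma 2.1 is the termination argument of [11] on an invariant subspace; compare [1, Theorem 2.6]. Theorem 2.2 is a form of the criteria in [10, Theorems 3.1 and 5.2]. For $0<\omega<2$, the norm argument in Lemma 3.2 is classical in the theory of projection and relaxation methods [3], [6], [13]. The closest use of it that we know is by Hegland and Rieger [5, Theorem 4 and Lemma 10], who analyse a minimal-error Krylov method built on unrelaxed block Kaczmarz sweeps for consistent systems. Our contribution is the direct route from the absence of cycles to the GMRES theorem, together with the wider parameter range that it gives.

Section 2 treats the outer iteration. Section 3 treats the inner iterations and completes the proof. Section 4 examines the hypotheses and compares the proof with earlier ones, and section 5 concludes.

## 2. Framework for the outer iteration.

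We write $\mathcal R(\cdot)$ for the range, $\mathcal N(\cdot)$ for the null space, and $(u,v)=u^Tv$. Throughout, the arithmetic is exact, $B$ is the same at every outer step, and GMRES is not restarted.

### 2.1. GMRES method.

For a square system $Mu=c$, GMRES starts from $u_0=0$ and $v_1=c/\|c\|_2$, and generates orthonormal vectors by

$$h_{j+1,j}v_{j+1}=Mv_j-\sum_{i=1}^j(Mv_j,v_i)v_i, \tag{2.1}$$

where $h_{j+1,j}$ is the norm of the right-hand side. The iterate $u_j$ minimizes $\|c-Mu\|_2$ over $\mathcal K_j=\operatorname{span}\{v_1,\dots,v_j\}$. The process ends at the first $j$ with $h_{j+1,j}=0$, or at $j=0$ if $c=0$. A method *determines a solution without breakdown* if all its iterates are uniquely defined and the last one is a solution.

**LEMMA 2.1.** *If $M$ maps a subspace $\mathcal S$ injectively into itself and $c\in\mathcal S$, then GMRES determines a solution of $Mu=c$ without breakdown in at most $\dim\mathcal S$ steps.*

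*Proof.* Let $c\neq0$. The $v_i$ are orthonormal and lie in $\mathcal S$, so the process ends at some $j\le\dim\mathcal S$. Since $M$ is injective on each $\mathcal K_i$, the minimizers are unique. At the last step, (2.1) gives $M\mathcal K_j\subseteq\mathcal K_j$. By injectivity, $M\mathcal K_j=\mathcal K_j\ni c$, so $Mu_j=c$. □

### 2.2. AB-GMRES and BA-GMRES methods.

Let $x_0\in\mathbf R^n$ and $r_0=b-Ax_0$. The two methods are

$$\begin{aligned}
\text{AB-GMRES:}&\quad M=AB,&& c=r_0,&& x_j=x_0+Bu_j,\\
\text{BA-GMRES:}&\quad M=BA,&& c=Br_0,&& x_j=x_0+u_j.
\end{aligned}$$

Both are governed by the condition that $AB$ be injective on $\mathcal R(A)$, that is,

$$ABAx=0\quad\Longrightarrow\quad Ax=0. \tag{2.2}$$

**THEOREM 2.2.** *Assume (2.2). For every $x_0$, the following hold without breakdown and in at most $\operatorname{rank}A$ steps.*

(a) *AB-GMRES determines a solution of $Ax=b$ for every $b\in\mathcal R(A)$.*

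(b) *If $\mathcal N(A^T)\subseteq\mathcal N(B)$, then BA-GMRES determines a solution of (1.1) for every $b\in\mathbf R^m$.*

*Proof.* For (a), apply Lemma 2.1 with $\mathcal S=\mathcal R(A)$.

For (b), let $x_*$ solve (1.1). Then $b-Ax_*\in\mathcal N(A^T)\subseteq\mathcal N(B)$, so

$$B(b-Ax)=BA(x_*-x)\quad\text{for all }x. \tag{2.3}$$

Thus $Br_0$ lies in $\mathcal S=\mathcal R(BA)$, whose dimension is at most $\operatorname{rank}A$. The matrix $BA$ maps $\mathcal S$ into itself. It does so injectively: if $BA(BAx)=0$, then (2.2) gives first $A(BAx)=0$ and then $Ax=0$. Lemma 2.1 and (2.3) now give $BA(x_*-x_j)=0$ at the last step. By (2.2), $Ax_j=Ax_*$. □

## 3. Stationary inner iterations.

As in [9], let $A$ have no zero row or column. Put $G=A$ for the normal residual (NR) methods and $G=A^T$ for the normal error (NE) methods. Let $g_1,\dots,g_q$ be the columns of $G$, let $e_i$ be the $i$th unit vector of $\mathbf R^q$, and let

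$$D=\operatorname{diag}\left(1/\|g_1\|_2^2,\dots,1/\|g_q\|_2^2\right).$$

Given $v\in\mathbf R^m$, each inner iteration of [9, section 3] is a sequence of updates

$$\text{NR:}\ \ z\leftarrow z+WA^T(v-Az),\qquad\qquad \text{NE:}\ \ z\leftarrow z+A^TW(v-Az). \tag{3.1}$$

With real parameters $\lambda$ and $\omega$, one *sweep* consists of the following updates.

- Cimmino: a single update with $W=\lambda D$.
- SOR: the updates with $W=\omega e_ie_i^T/\|g_i\|_2^2$ for $i=1,\dots,q$.
- SSOR: the same updates for $i=1,\dots,q,q,\dots,1$.

Fix $\ell\geq1$. The preconditioner $B$ is the linear map that sends $v$ to the result of $\ell$ sweeps started from $z=0$.

An NR update multiplies the residual $v-Az$ by $I-GWG^T$. If $v=Ax$, an NE update multiplies the error $x-z$ by $I-GWG^T$. Let $T$ be the product of these factors over one sweep. Moreover, NR updates leave $z=0$ unchanged if $A^Tv=0$, and NE updates keep $z$ in $\mathcal R(A^T)$. Therefore

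$$\text{NR:}\qquad I-AB=T^\ell,\qquad \mathcal N(A^T)\subseteq\mathcal N(B), \tag{3.2}$$

$$\text{NE:}\qquad I-BA=T^\ell,\qquad \mathcal R(B)\subseteq\mathcal R(A^T). \tag{3.3}$$

The only further property needed is the absence of nontrivial cycles:

$$T^\ell w=w\quad\Longrightarrow\quad G^Tw=0. \tag{3.4}$$

### 3.1. Jacobi-type sweeps.

For Cimmino's method,

$$T=I-\lambda GDG^T,\qquad\text{so that}\qquad (I-\lambda G^TGD)G^T=G^TT. \tag{3.5}$$

Adding up the updates (3.1) gives $B=CA^T$ for NR and $B=A^TC$ for NE, where

$$C=\lambda D\sum_{i=0}^{\ell-1}(I-\lambda G^TGD)^i. \tag{3.6}$$

This is the matrix $C^{(\ell-1)}$ of [9, (3.2) and (3.4)].

**LEMMA 3.1.** *If $C$ is nonsingular, then Cimmino sweeps satisfy (3.4).*

*Proof.* Let $T^\ell w=w$, and put $s=w+Tw+\dots+T^{\ell-1}w$. Then $Ts=s$, that is, $\lambda GDG^Ts=0$. Here $\lambda\ne0$ and $D$ is positive definite, so taking the inner product with $s$ gives $G^Ts=0$. By (3.5) and (3.6), $CG^Tw=\lambda DG^Ts=0$. Hence $G^Tw=0$. □

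### 3.2. SOR-type sweeps.

For SOR and SSOR, the factors of $T$ are $S_i=I-\omega g_ig_i^T/\|g_i\|_2^2$. Expanding the square gives

$$\|u\|_2^2-\|S_iu\|_2^2=\omega(2-\omega)\frac{(u,g_i)^2}{\|g_i\|_2^2}. \tag{3.7}$$

**LEMMA 3.2.** *If $\omega\neq0,2$, then SOR and SSOR sweeps satisfy (3.4).*

*Proof.* Let $T^\ell w=w$. Apply the factors of $T^\ell$ to $w$ one at a time, and sum (3.7) over these steps, with $u$ the current vector. The left-hand sides telescope to zero. The right-hand sides add up to $\omega(2-\omega)$ times a sum of squares. Hence $(u,g_i)=0$ at every step, so $u$ never moves from $w$. Every index $i$ occurs, so $G^Tw=0$. □

### 3.3. Convergence theorem.

**THEOREM 3.3.** *Let $A$ have any rank and no zero row or column, and let $B$ be given by $\ell\ge1$ sweeps started from zero. Assume that $C$ is nonsingular for Cimmino sweeps, or that $\omega\ne0,2$ for SOR and SSOR sweeps, or more generally that (3.4) holds. Then, for every $x_0\in\mathbf R^n$, the following hold without breakdown and in at most $\operatorname{rank}A$ steps.*

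(a) *AB-GMRES with NE inner iterations determines a solution of $Ax=b$ for every $b\in\mathcal R(A)$.*

(b) *BA-GMRES with NR inner iterations determines a solution of (1.1) for every $b\in\mathbf R^m$.*

*Proof.* By Lemmas 3.1 and 3.2, (3.4) holds in every case. By Theorem 2.2 and the inclusion in (3.2), it suffices to check (2.2). Let $ABAx=0$.

(a) By (3.3), $BAx\in\mathcal R(A^T)\cap\mathcal N(A)=\{0\}$, so $T^\ell x=x$. Now (3.4) gives $Ax=0$.

(b) By (3.2), $T^\ell Ax=Ax$. Now (3.4) gives $A^TAx=0$, so $Ax=0$. □

If $\operatorname{rank}A=m$, every $b$ lies in $\mathcal R(A)$, so (a) contains [9, Theorem 3.4]. Part (b) contains [9, Theorem 3.8]. The SOR claims of [9, section 3.2] also follow with no genericity assumption, since their hypothesis that $T^\ell$ has no eigenvalue $1$ implies (3.4).

The equivalence statements [9, Theorems 3.3 and 3.7] follow as well. Indeed, (2.2) gives $\mathcal R(AB)=\mathcal R(A)$. For NR, (2.2) and (2.3) show that $B(b-Ax)=0$ exactly when $x$ solves (1.1). Finally, in (a) we have $x_j-x_0\in\mathcal R(A^T)=\mathcal N(A)^\perp$, so the computed solution is the one nearest to $x_0$.

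## 4. Sharpness and comparison.

Nothing in this section is needed for Theorem 3.3.

### 4.1. Exceptional parameters.

**THEOREM 4.1.** *If (3.4) fails, then AB-GMRES (for NE) or BA-GMRES (for NR) fails to solve some consistent problem from $x_0=0$. This happens in each of the following cases:*

(i) *Cimmino sweeps with $C$ singular;*

(ii) *SOR sweeps with $\omega=0$, and SSOR sweeps with $\omega\in\{0,2\}$;*

(iii) *SOR sweeps with $\omega=2$, $q$ odd, and $\ell$ even.*

*Proof.* Let $T^\ell w=w$ and $G^Tw\neq0$. For NE, put $b=Aw$. For NR, let $b$ be the orthogonal projection of $w$ onto $\mathcal R(A)$. In both cases $0\ne b\in\mathcal R(A)$, and $ABb=0$ by (3.3) or (3.2). With $x_0=0$, every iterate is therefore a multiple of $Bb$, and $Ax_j=0\neq b$.

Now (3.4) fails if $T=I$. It also fails if $\ell$ is even and $Tw=-w$ for some $w\ne0$, because $G^Tw=0$ would imply $Tw=w$. We show that one of these occurs in each case.

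(i) If $\lambda=0$, then $T=I$. Otherwise, by (3.6), $1-\lambda\mu$ is a zero of $1+t+\dots+t^{\ell-1}$ for some eigenvalue $\mu$ of $G^TGD$. This matrix is similar to the symmetric matrix $D^{1/2}G^TGD^{1/2}$, so $\mu$ is real. Hence $\ell$ is even and $\lambda\mu=2$, in agreement with [9, Theorems 3.2 and 3.6]. Being nonzero, $\mu$ is also an eigenvalue of $GDG^T$, so $T$ has the eigenvalue $-1$.

(ii) If $\omega=0$, then $S_i=I$. If $\omega=2$, then $S_i^2=I$, and the SSOR product $S_1\cdots S_qS_q\cdots S_1$ equals $I$.

(iii) Here $T$ is a product of an odd number of reflections, so it is orthogonal with determinant $-1$. Thus $\det(I+T)=\det T\,\det(T^T+I)=-\det(I+T)$, and $T$ has the eigenvalue $-1$. □

Thus (3.4) is necessary and sufficient for the conclusions of Theorem 3.3, and the stated parameter ranges are exact for Cimmino and SSOR. For SOR, the value $\omega=2$ needs a further hypothesis, even for generic matrices of full rank.

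It is known that the consistency assumption in Theorem 3.3(a) cannot be dropped; see, e.g., [12, section 1]. For example, take $A=(1,2)^T$ and Cimmino-NE with $\lambda=\ell=1$, so that $B=(1,\tfrac12)$. For $b=(1,-2)^T$ we have $Bb=0$, so AB-GMRES never leaves $x_0=0$, although $A^Tb\ne0$.

### 4.2. Comparison with earlier proofs.

For the full-rank Cimmino theorem of [9] alone, Lemma 2.1 already suffices. The matrix $AB=AA^TC$ or $BA=CA^TA$ is then nonsingular, so GMRES ends with $Ax_j=b$ or $CA^T(b-Ax_j)=0$, respectively. The range criteria of [4] are not needed.

The substantial cases are SOR and deficient rank. Table 4.1 compares the steps of the proof in [8, section 2], which generalizes [10, Theorem 4.6], with those used here.

TABLE 4.1. *Steps of the two proofs for SOR inner iterations.*

| Step | Proof by semiconvergence | Present proof |
|---|---|---|
| Property of the sweep | Dax's convergence theorem [2] | Sum of (3.7) over a cycle |
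| Spectrum of the iteration matrix | Characterization of semiconvergent matrices | Not needed |
| Nonsingularity of the multistep preconditioner | Jordan form | Not needed |
| Index of the preconditioned matrix | Jordan form | Direct check of (2.2) |
| Termination | GMRES theorem for index-one matrices [1], [10] | Lemma 2.1 and Theorem 2.2 |
| Parameters covered | $0<\omega<2$ | $\omega\neq0,2$ |

The additional parameters are out of reach of semiconvergence. Since $\det S_i=1-\omega$, the matrix $T$ has an eigenvalue of modulus greater than one whenever $\omega\notin[0,2]$. The same is true of Cimmino sweeps with $\lambda<0$, which the theorem of [9] includes.

## 5. Conclusions.

The convergence theorem for inner-iteration GMRES follows from two facts: an injective linear map of a finite-dimensional space into itself is onto, and the inner iteration has no nontrivial cycle of $\ell$ sweeps. The second fact is proved by summing over a cycle. One sums the iterates for Cimmino's method with nonsingular $C$, and the changes in squared norm for SOR and SSOR with $\omega\neq0,2$.

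The argument applies in any rank, to BA-GMRES for all right-hand sides and to AB-GMRES for consistent ones. It concerns termination in exact arithmetic, and makes no claim about the speed or numerical stability of the methods.
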